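# An elementary proof of the generalized S-Lemma of Bomze and Gabl

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze and Gabl showed that the S-procedure is exact for finitely many homogeneous quadratic constraints that have a common strictly feasible point and satisfy a non-intersection condition on the semidefinite cone. Their proof combines Pataki's rank theorem, an exactness result for the Shor relaxation, a Slater point theorem and conic duality. We give a short, self-contained proof that works with vectors only and uses one algebraic identity and one infimum. It shows that a single nonzero multiplier suffices. It needs only that each constraint takes a negative value and has its zeros in the feasible cone, and it allows infinitely many constraints. For completeness we also give a direct proof, by a known dimension count, of their exactness result for Shor relaxations with a bounded feasible set and at most two simultaneously binding constraints.

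**Keywords** Quadratic optimization · S-Lemma · Finsler's lemma · Copositivity · Shor relaxation

## 1 Introduction and outline

This note concerns the geometric condition for exactness of the S-procedure that Bomze and Gabl (2021) announce in their abstract and prove as their Theorem 7. We first recall this result, then review the available proofs and describe what is done differently here.

### 1.1 The S-procedure

Given symmetric matrices $\mathsf A_1,\dots,\mathsf A_m$ of order $n$, put
$$\mathcal K:=\{\mathbf x\in\mathbb R^n:\mathbf x^{\mathsf T}\mathsf A_i\mathbf x\le 0,\ i\in[1:m]\}.$$
If $\mathsf Q+\sum_i\lambda_i\mathsf A_i$ is positive semidefinite for some $\boldsymbol\lambda\ge\mathbf o$, then $\mathbf x^{\mathsf T}\mathsf Q\mathbf x\ge0$ on $\mathcal K$, that is, $\mathsf Q\in\mathcal{COP}(\mathcal K)$. The converse holds for $m=1$ under strict feasibility (Yakubovich 1971), and can fail for $m\ge 2$. The following theorem gives a condition under which it holds for any $m$.

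**Theorem 1** (Bomze and Gabl 2021, Theorem 7) *Suppose that some $\mathbf x_0$ satisfies $\mathbf x_0^{\mathsf T}\mathsf A_i\mathbf x_0<0$ for all $i\in[1:m]$, and that for all $i\in[1:m]$*
$$\mathsf X\in\mathcal S^n_+\setminus\{\mathsf O\},\quad \mathsf A_i\bullet\mathsf X=0\quad\Longrightarrow\quad \mathsf A_j\bullet \mathsf X<0\ \text{ for all } j\ne i. \tag{1}$$
*Then*
$$\mathcal{COP}(\mathcal K)=\Big\{\mathsf Q\in\mathcal S^n:\mathsf Q+\sum_{i=1}^m\lambda_i\mathsf A_i\in\mathcal S^n_+\text{ for some }\boldsymbol\lambda\in\mathbb R^m_+\Big\}.$$

### 1.2 Non-intersecting constraints

The original proof lifts the problem to matrix space. It localizes an extreme point of the Shor relaxation to two constraints and applies the block version of the rank theorem of Pataki (1998), which shows that the relaxation is exact. It then obtains a Slater point of the relaxation from Tunçel (2001), and finally extracts the multipliers by strong conic duality.

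Later work on non-intersecting constraints also takes place in the lifted space. Argue et al. (2023, Proposition 1) and Arima et al. (2024a, Theorem 4.1) give conditions under which the lifted cone is generated by its rank-one matrices, and the condition of the latter paper follows from (1). Their proof uses a separation argument and a rank-one decomposition lemma of Ye and Zhang (2003). To reach Theorem 1 from there, one must still dualize and show that the multipliers are attained. Arima et al. (2024b) treat infinitely many constraints, and Joyce and Yang (2024) prove non-homogeneous convex hull results.

Closest in spirit to our argument is Nguyen and Sheu (2020), who consider two possibly non-homogeneous constraints. They study the connected components of a sublevel set of the objective and reduce the problem to a single constraint, using the S-Lemma with equality. Wang and Xia (2014) treat the related case of a two-sided constraint.

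### Contribution

- In Sect. 3 we prove Theorem 1 in full, citing no other result. The key observation is that any one vector on which the objective is negative identifies a constraint that does the whole job. After this choice the other constraints play no further role, and the same vector fixes the sign of the multiplier. There is no lifting, rank bound, compactness, separation or duality.
- The proof gives more (Theorem 2). One multiplier suffices and has an explicit formula, for any family of constraints each of which takes a negative value and vanishes only at feasible points. For finitely many irredundant constraints, the condition on the zeros is also necessary for one multiplier to suffice (Proposition 3).
- In Sect. 4 we prove the two exactness results for the Shor relaxation (Bomze and Gabl 2021, Theorems 3 and 5), which our proof of Theorem 1 bypasses. That section streamlines a known argument and claims no new idea.

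The calculation that follows the choice of the constraint is classical. It proves the non-strict form of the lemma of Finsler (1937), by a comparison of values on positive and negative vectors that is familiar from indefinite inner product spaces (Krein and Šmul'jan 1966; Bognár 1974, Chapter II). Identity (2) below is the step behind the rank-one decomposition of Sturm and Zhang (2003). Our contribution is the direct reduction of Theorem 1 to this calculation, which we write out in full. We do not revisit the parts of Bomze and Gabl (2021) on robust optimization.

## 2 Notation and preliminaries

We write $[1:m]=\{1,\dots,m\}$. The symmetric matrices of order $n$ form the space $\mathcal S^n$, with inner product $\mathsf A\bullet\mathsf B=\operatorname{trace}(\mathsf{AB})$, norm $\|\cdot\|$ and positive-semidefinite cone $\mathcal S^n_+$. The identity matrix is $\mathsf E_n$, the zero matrix is $\mathsf O$, and the zero vector is $\mathbf o$. For a cone $\mathcal K\subseteq\mathbb R^n$,
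$$\mathcal{COP}(\mathcal K):=\{\mathsf Q\in\mathcal S^n:\mathbf x^{\mathsf T}\mathsf Q\mathbf x\ge0\text{ for all }\mathbf x\in\mathcal K\}.$$

Quadratic forms are denoted by the letter of their matrix, so that $q(\mathbf x)=\mathbf x^{\mathsf T}\mathsf Q\mathbf x$ and $a_i(\mathbf x)=\mathbf x^{\mathsf T}\mathsf A_i\mathbf x$. Every quadratic form $f$ satisfies
$$f(\mathbf x+t\mathbf y)+f(\mathbf y-t\mathbf x)=(1+t^2)\big(f(\mathbf x)+f(\mathbf y)\big)\qquad(t\in\mathbb R), \tag{2}$$
because the mixed terms on the left cancel.

## 3 The generalized S-Lemma

### 3.1 The proof

We prove a stronger statement, since this takes no extra work.

**Theorem 2** *Let $(a_i)_{i\in\mathcal I}$ be a nonempty family of quadratic forms on $\mathbb R^n$, and let $\mathcal K:=\{\mathbf x:a_i(\mathbf x)\le0\text{ for all }i\in\mathcal I\}$. Assume that for every $i\in\mathcal I$*

*(a) $a_i$ takes a negative value;*

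*(b) every zero of $a_i$ lies in $\mathcal K$.*

*If a quadratic form $q$ is nonnegative on $\mathcal K$, then there are $i\in\mathcal I$ and $\lambda\ge0$ such that $q+\lambda a_i$ is nonnegative on $\mathbb R^n$.*

*Proof* If $q\ge0$ everywhere, take $\lambda=0$. Otherwise choose $\mathbf w$ with $q(\mathbf w)<0$. Then $\mathbf w\notin\mathcal K$, so some constraint $a:=a_i$ is positive at $\mathbf w$. Scale $\mathbf w$ so that $a(\mathbf w)=1$. By (b), $q$ is nonnegative at every zero of $a$.

Let $\mathbf x,\mathbf y$ be any vectors with $a(\mathbf x)=1$ and $a(\mathbf y)=-1$. The quadratic polynomial $t\mapsto a(\mathbf x+t\mathbf y)$ has constant term $1$ and leading coefficient $-1$, so it has a real root $t$. By (2) with $f=a$, the vector $\mathbf y-t\mathbf x$ is a zero of $a$ as well. Hence (2) with $f=q$ gives
$$q(\mathbf x)+q(\mathbf y)\ge0. \tag{3}$$

Now put
$$\lambda:=\inf\{q(\mathbf y):a(\mathbf y)=-1\}. \tag{4}$$
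The set in (4) is nonempty by (a), and (3) with $\mathbf x=\mathbf w$ gives $\lambda\ge-q(\mathbf w)>0$. The form $q+\lambda a$ is nonnegative where $a=1$ by (3), where $a=-1$ by (4), and where $a=0$ by (b). Every vector is a positive multiple of a vector of one of these three kinds. $\square$

*Proof of Theorem 1* The inclusion "$\supseteq$" was noted in Sect. 1.1. For "$\subseteq$" apply Theorem 2. The point $\mathbf x_0$ gives (a). Condition (1) with $\mathsf X=\mathbf z\mathbf z^{\mathsf T}$ gives (b) for zeros $\mathbf z\neq\mathbf o$, and $\mathbf o\in\mathcal K$ trivially. $\square$

**Remark** The case $m=1$ of Theorem 1 is the homogeneous S-Lemma, so any self-contained proof of Theorem 1 must prove that lemma too. In the proof above, the passage from one constraint to arbitrarily many costs only the first paragraph. The choice made there is unrestricted: for any $\mathbf w$ with $q(\mathbf w)<0$, any constraint violated by $\mathbf w$ works, with the multiplier (4).

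### 3.2 The role of the assumptions

The proof uses (1) only for matrices of rank one, and only with non-strict inequalities. In particular, the constraints may touch.

**Example 1** On $\mathbb R^2$ let $a_1(\mathbf x)=x_1x_2$ and $a_2(\mathbf x)=-x_1(x_1+x_2)$. Both forms equal $-2$ at $(2,-1)$, so (a) holds. Both vanish on the line $x_1=0$, so (1) fails. At every other zero of one form, the other form equals $-x_1^2$. Thus (b) holds and Theorem 2 applies.

For a finite irredundant system, assumption (b) cannot be weakened without losing the conclusion of Theorem 2.

**Proposition 3** *Let $\mathcal I$ be finite. Suppose that no constraint is redundant, meaning that for each $i$ some $\mathbf x_i$ satisfies $a_i(\mathbf x_i)>0$ and $a_k(\mathbf x_i)\le0$ for all $k\ne i$. If the conclusion of Theorem 2 holds for every quadratic form that is nonnegative on $\mathcal K$, then (b) holds.*

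*Proof* Fix $i\ne j$. The form $q:=-a_i-\varepsilon a_j$ is nonnegative on $\mathcal K$ for every $\varepsilon>0$. Choose $\varepsilon$ so small that $q(\mathbf x_i)<0$. By assumption, $q+\lambda a_k\ge0$ everywhere for some $k$ and some $\lambda\ge0$. Evaluation at $\mathbf x_i$ gives $a_k(\mathbf x_i)>0$, so $k=i$. Thus $\varepsilon a_j\le(\lambda-1)a_i$ everywhere, and $a_j\le0$ at every zero of $a_i$. $\square$

## 4 Exactness of the Shor relaxation

Bomze and Gabl derive Theorem 1 from an exactness theorem that is of independent interest. We prove it here by the dimension count of Barvinok (1995) and Pataki (1998). Applied directly to the binding constraints, this count needs no slack variables, block rank bound or localization of extreme points. We also allow equations, so that the non-homogeneous case is included.

**Theorem 4** *Let $\mathcal F$ be the set of all $\mathsf X\in\mathcal S^n_+$ that satisfy finitely many constraints, each of the form $\mathsf A_i\bullet\mathsf X\le b_i$ or $\mathsf A_i\bullet\mathsf X=b_i$. Suppose that $\mathcal F$ is nonempty and bounded, and that at each point of $\mathcal F$ at most two of the constraints hold with equality. Then for every $\mathsf Q\in\mathcal S^n$, the minimum of $\mathsf Q\bullet\mathsf X$ over $\mathcal F$ is attained at a matrix $\mathbf x\mathbf x^{\mathsf T}$.*

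*Proof* Since $\mathcal F$ is compact, there is a minimizer $\mathsf X$ of largest norm. Suppose that it has rank $r\ge2$, and write $\mathsf X=\mathsf V\mathsf V^{\mathsf T}$ with $\mathsf V\in\mathbb R^{n\times r}$ of full column rank. As $\dim\mathcal S^r\ge3$, there is a nonzero $\mathsf D\in\mathcal S^r$ such that $\mathsf Z:=\mathsf V\mathsf D\mathsf V^{\mathsf T}\ne\mathsf O$ satisfies $\mathsf A_i\bullet\mathsf Z=0$ for the at most two constraints binding at $\mathsf X$.

For small $\varepsilon>0$, both matrices $\mathsf X\pm\varepsilon\mathsf Z=\mathsf V(\mathsf E_r\pm\varepsilon\mathsf D)\mathsf V^{\mathsf T}$ lie in $\mathcal F$. Their midpoint is a minimizer, so both are minimizers. But their squared norms have mean $\|\mathsf X\|^2+\varepsilon^2\|\mathsf Z\|^2$, which contradicts the choice of $\mathsf X$. $\square$

Condition 1 of Bomze and Gabl (2021) says that at most two constraints are binding at any feasible matrix. With inequalities only, Theorem 4 therefore gives their Theorem 3: if this condition holds and $\mathcal F$ is bounded, then
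$$\inf_{\mathbf x\in\mathbb R^n}\{\mathbf x^{\mathsf T}\mathsf Q\mathbf x:\mathbf x^{\mathsf T}\mathsf A_i\mathbf x\le b_i,\ i\in[1:m]\}=\inf_{\mathsf X\in\mathcal F}\mathsf Q\bullet\mathsf X .$$
Here both sides are $+\infty$ if $\mathcal F$ is empty.

Their Theorem 5 admits linear terms. It assumes boundedness and Condition 1 for the homogenized constraints in $\mathcal S^{n+1}$, together with the constraint on the last diagonal entry. Apply Theorem 4 with the equation $x_{n+1,n+1}=1$ as one of the constraints. If the relaxation is feasible, the resulting minimizer has the form $\binom{\mathbf x}{1}\binom{\mathbf x}{1}^{\mathsf T}$, and $\mathbf x$ is feasible for the quadratic problem with the same objective value. If it is infeasible, both values are again $+\infty$.

## 5 Conclusion

When every constraint takes a negative value and vanishes only at feasible points, the S-procedure is a statement about two quadratic forms. A vector with negative objective value selects the relevant constraint, and identity (2) shows that the infimum (4) is a valid multiplier. This proves the generalized S-Lemma of Bomze and Gabl independently of the Shor relaxation.
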